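# ON THE SLOWEST POSSIBLE DIVERGENCE OF THE RELAXATION TIME OF THE METROPOLIS ALGORITHM AND GIBBS SAMPLER

Claude

*Autonomous unpublished manuscript*

On a fixed finite set of sites, the Metropolis algorithm and the Gibbs sampler have relaxation time of order $e^{m/T}$, where $m$ is an energy barrier. We ask how a bound that is uniform in the volume can depend on $T$. Consider a finite range interaction on $\mathbb Z^d$ with finitely many spin values, in which every nonzero single-site energy change has size at least $\delta$. We prove that the largest relaxation time over boxes of aspect ratio at most 3 and over boundary conditions either stays bounded as $T\to0$ or exceeds a constant times $\exp\{2\delta/((d+2)T)\}$. For $d=1$ the exponent $2/3$ is best possible: a three-state model with $m=0$ and $\delta=1$ has relaxation time of order $T^{-1}e^{2/(3T)}$. With free boundary conditions alone there is no such dichotomy. One-dimensional nearest-neighbour models with $m=0$ then realize $e^{\Phi(1/T)}$, up to constants, for every nondecreasing Lipschitz function $\Phi(\beta)\ge10\log\beta$ that is computable in linear space.

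*Key words and phrases.* Gibbs sampler, Metropolis algorithm, spectral gap, activation energy, local gap threshold.

**1. Introduction.** The Gibbs sampler and the Metropolis algorithm sample from a distribution $\pi\propto e^{-H/T}$ on the configurations of a finite set of sites $S$ by updating one randomly chosen site at a time. If $\lambda_2$ is the second largest eigenvalue of the transition matrix, the relaxation time, measured in sweeps, is $\tau_S(T)=[\,|S|(1-\lambda_2)]^{-1}$. Building on Holley and Stroock (1988), Ingrassia (1994, Theorems 5.1, 5.2 and 6.3) proved for both algorithms bounds of the form

$$C_S^{-1}e^{m/T}\le\tau_S(T)\le C_S\,e^{m/T}.\tag{1}$$

Here $m$ is the largest energy barrier. It is either zero or at least $\delta$, the smallest nonzero energy change in one update. The constant $C_S$ can be exponentially large in $|S|$. For a large lattice one wants a constant that does not depend on $S$, and the question is what must then replace $e^{m/T}$.

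In this paper we show that the answer depends on the boundary conditions. Let $\tau(T)$ be the supremum of $\tau_S(T)$ over boxes in $\mathbb Z^d$ of aspect ratio at most 3 and over all boundary conditions. For every finite range interaction with finite spin space and $\delta>0$, we prove that either $\tau(T)$ is bounded as $T\to0$ or

$$\tau(T)\ge\kappa\exp\Big\{\frac{2\delta}{(d+2)T}\Big\}\qquad\text{for all }T>0,\tag{2}$$

with a constant $\kappa>0$. In one dimension the exponent in (2) cannot be increased. If $H$ counts the descents of a word on three letters, then $m=0$ in every volume and $\delta=1$, while $\tau(T)$ has order $T^{-1}e^{2/(3T)}$. Thus the least positive exponent is $\delta$ in a fixed volume, and exactly $2\delta/3$ uniformly over intervals. We do not know whether (2) is sharp for $d\ge2$.

If only free boundary conditions are allowed, no such statement holds. We construct one-dimensional models with integer nearest-neighbour potentials and $m=0$ whose relaxation time has a prescribed order. Examples are $T^{-10}$, $\exp(T^{-1/2})$ and $e^{a/T}$ for any rational $a>0$.

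One-dimensional finite range systems have a positive spectral gap at every temperature [Holley and Stroock (1989)]. Its low temperature behaviour has been studied model by model, from Glauber (1963) and Droz, Kamphorst Leal da Silva and Malaspinas (1986) to the plaquette models of Bartholdi, Hartarsky and Mitrofanov (2026) in higher dimensions. The closest general results are the local gap thresholds of Knabe (1988), Gosset and Mozgunov (2016) and Anshu (2020), and the bound $z\ge2$ on dynamical exponents of Masaoka, Soejima and Watanabe (2024). These compare the relaxation time with a length, whereas (2) compares it with the temperature. Computation was used to control gaps and relaxation in spin chains by Bausch, Cubitt, Lucia and Pérez-García (2020) and by Balasubramanian, Gopalakrishnan, Khudorozhkov and Lake (2024). Their results concern the dependence on the size of quantum or constrained systems.

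Section 2 fixes notation and recalls two standard tools. Section 3 compares different temperatures and different scales. The second comparison is due to Anshu (2020), and we include a proof in the form we need. Section 4 proves (2) and its sharpness for $d=1$, and Section 5 treats free boundary conditions. To our knowledge the three theorems of these two sections are new. Section 6 discusses them.

**2. Notation and known bounds.** Let $V$ be a set of $c\ge2$ spin values. An interaction of range $R\ge1$ is a family of real functions $U_A$ on $V^A$, indexed by the sets $A\subset\mathbb Z^d$ of diameter at most $R$ in the maximum norm. For a finite set $S$ let $\Omega=V^S$. A *boundary condition* fixes the spins outside $S$, and then $H=\sum_{A\cap S\ne\emptyset}U_A$. The *free* boundary condition means $H=\sum_{A\subset S}U_A$.

We assume that changing one spin of a configuration on $\mathbb Z^d$ changes the energy either by $0$ or by at least $\delta>0$ in absolute value. Every translation invariant interaction has such a $\delta$, but translation invariance is not required.

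Two configurations are adjacent if they differ at one site. Let $H_{xy}$ be the minimum, over paths from $x$ to $y$, of the largest energy on the path, and put

$$m=\max_{x,y}\{H_{xy}-H(x)-H(y)\}+\min H.$$

Fix a minimizer of $H$. If it can be reached from every configuration along a path on which $H$ never increases, then $m=0$. Otherwise some connected set of constant energy, not containing it, can be left only by an uphill step, and $m\ge\delta$.

For $A\subset S$ let $\Pi_A$ be the conditional expectation under $\pi$ given the spins outside $A$. The Gibbs sampler is $|S|^{-1}\sum_s\Pi_s$. Its relaxation time $\tau_S(T)$ is the best constant in

$$\operatorname{Var}f\le\tau_S(T)\,\mathcal G(f),\qquad \mathcal G(f)=\sum_{s\in S}\|f-\Pi_sf\|^2,$$

where the norm is that of $L^2(\pi)$. The Metropolis algorithm has Dirichlet form $\mathcal E(f)/((c-1)|S|)$, where

$$\mathcal E(f)=\sum_{\{x,y\}\text{ adjacent}}\min\{\pi(x),\pi(y)\}\,(f(x)-f(y))^2 .$$

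Call a set of $c$ configurations that agree off one site a *fibre*. Comparing the two forms on each fibre gives $\mathcal G\le\mathcal E\le2(c-1)\mathcal G$. Hence all our results hold, with other constants, for the Metropolis relaxation time defined through $\lambda_2$.

A *box* is a product of $d$ intervals, the longest at most three times as long as the shortest. We write $\tau(T)\in[1,\infty]$ for the supremum of $\tau_S(T)$ over boxes and boundary conditions. The positive constants $C$ and $\kappa$ may change from line to line. They never depend on $T$, $S$ or the boundary condition, and $\asymp$ means equality up to such constants.

The first tool is path coupling [Levin and Peres (2017), Theorems 13.1 and 14.6], stated in continuous time.

PROPOSITION 2.1. *Consider a reversible chain on a finite connected graph with positive edge lengths and the induced distance. Suppose that the chains started at any two adjacent vertices $x,y$ can be coupled so that their expected distance has derivative at most $-\gamma\operatorname{dist}(x,y)$ at time $0$. Then the spectral gap is at least $\gamma$.*

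Put $M_1(N)=N^2$, $M_2(N)=N^2\log N$, and $M_k(N)=N^k$ for $k\ge3$. Effective resistances in a $k$-dimensional cube of side $N$ are $O(N)$, $O(\log N)$ and $O(1)$ in these three cases [Lyons and Peres (2016), Chapter 2]. This gives the second tool.

PROPOSITION 2.2. *For $N\ge2$ and every function $f$ on $\{0,\dots,N-1\}^k$,*

$$\sum_y(f(y)-f(0))^2\le C_k\,M_k(N)\sum_{\{y,y'\}\text{ adjacent}}(f(y)-f(y'))^2 .$$

Taking $f$ symmetric gives the same bound for $k$ indistinguishable points in an interval, where a step moves one point by one unit.

**3. Preliminary results: A change of temperature and a change of scale.**

PROPOSITION 3.1. *For every finite $S$, every boundary condition and $0<T'\le T$,*

$$\big|\tau_S(T)^{-1/2}-\tau_S(T')^{-1/2}\big|\le2\big(c\,|S|\,e^{-\delta/T}\big)^{1/2}.$$

PROOF. Identify $L^2(\pi)$ with the unweighted space $\ell^2(\Omega)$ through $f\mapsto f\sqrt\pi$. Then $\Pi_s$ becomes an operator $\Pi_s^T$ that acts separately on each fibre at $s$. There it is the projection onto $\sqrt{p_T}$, where $p_T$ is $\pi$ conditioned on the fibre.

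Let $p_0$ be uniform on the minimizers of $H$ in the fibre, and define $\Pi_s^0$ accordingly. The number $\langle\sqrt{p_T},\sqrt{p_0}\rangle^2$ is the $p_T$-probability of these minimizers, so it is at least $1-ce^{-\delta/T}$. The distance between the projections onto two lines is the sine of their angle. Therefore $\|\Pi_s^T-\Pi_s^0\|^2\le ce^{-\delta/T}$.

Define $A_T:\ell^2(\Omega)\to\bigoplus_s\ell^2(\Omega)$ by $A_T\psi=(\psi-\Pi_s^T\psi)_{s\in S}$. Then $\|A_T-A_0\|^2\le c|S|e^{-\delta/T}$, and the same bound holds for $A_{T'}-A_0$. The second smallest singular value of $A_T$ is $\tau_S(T)^{-1/2}$. Singular values are 1-Lipschitz in the operator norm, which proves the claim. □

NOTE 3.1. It matters that we perturb $A_T$. The corresponding estimate for $A_T^*A_T$ has error $C|S|e^{-\delta/(2T)}$ and gives only half the exponent in (2).

The next proof follows Anshu (2020). Its first step is the detectability lemma of Anshu, Arad and Vidick (2016).

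PROPOSITION 3.2. *There is $K=K(d,R)\ge1$ with the following property. Let $t\ge1$ and let $\ell\ge K\sqrt t$ be an integer. If $\tau_S(T)\le t$ for all boxes with sides at most $3\ell$ and all boundary conditions, then $\tau(T)\le4^dt$.*

PROOF. Let $S$ be any product of intervals with one side longer than $3\ell$. Divide that side into pieces with lengths between $\ell$ and $2\ell$, and extend each piece except the last by $\lfloor\ell/2\rfloor$ to the right. This covers $S$ by slabs $S_1,S_2,\dots$. Let $t'$ bound their relaxation times for all boundary conditions. Let $S_o$ and $S_e$ be the unions of the odd and of the even slabs.

Colour the sites by their residues modulo $2R+1$, using $g=(2R+1)^d$ colours, and list them as $s_1,\dots,s_n$, colour by colour. Put $f_0=f$, $f_j=\Pi_{s_j}f_{j-1}$ and $Df=f_n$.

For a fixed site $s$, the quantity $\|f_j-\Pi_sf_j\|$ vanishes when $s_j=s$. A later step can increase it only if $\Pi_{s_j}$ does not commute with $\Pi_s$. In that case $s_j$ is within distance $R$ of $s$, and the increase is at most $\|f_j-f_{j-1}\|$. Hence

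$$\mathcal G(Df)\le g^2\sum_j\|f_j-f_{j-1}\|^2=g^2\big(\|f\|^2-\|Df\|^2\big).$$

On functions of mean zero, the spectrum of $D^*D$ therefore lies in $[0,1/(1+y)]$, where $y=1/(g^2\tau_S)$.

Suppose a function depends only on the spins in a set $X$. Among the projections of one colour, only those at sites of $X$ affect it, and the result depends only on spins within distance $R$ of $X$. Every site within distance $\lfloor\ell/2\rfloor$ of $S\setminus S_e$ lies in $S_o$, and $\Pi_{S_o}\Pi_s=\Pi_{S_o}$ for $s\in S_o$. It follows that

$$\Pi_{S_o}(D^*D)^j\Pi_{S_e}=\Pi_{S_o}\Pi_{S_e}\qquad\text{for }0\le j\le r:=\lfloor\ell/(4gR)\rfloor .$$

So we may insert between the two projections any polynomial in $D^*D$ of degree $r$ that takes the value 1 at 1. Use $z\mapsto\mathsf T_r(2(1+y)z-1)/\mathsf T_r(1+2y)$, where $\mathsf T_r$ is the Chebyshev polynomial. Since $\mathsf T_r(1+2y)\ge1+2r^2y$, the norm of $\Pi_{S_o}\Pi_{S_e}$ on functions of mean zero is at most $\theta=1/(1+2r^2y)$. On the same space, $\Pi_{S_o}+\Pi_{S_e}\le1+\theta$.

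Slabs of equal parity are more than $R$ apart, so they are conditionally independent given the remaining spins. Thus

$$(1-\theta)\operatorname{Var}f\le\|f-\Pi_{S_o}f\|^2+\|f-\Pi_{S_e}f\|^2\le\sum_i\|f-\Pi_{S_i}f\|^2\le2t'\mathcal G(f).$$

This says that $\tau_S\le2t'+g^2t'\tau_S/r^2$. As $\tau_S$ is finite, we get $\tau_S\le4t'$ whenever $r^2\ge2g^2t'$. For $K$ large this condition holds for all $t'\le4^dt$.

Finally, a box with one side longer than $3\ell$ has all sides at least $\ell$, and a product of intervals with all sides in $[\ell,3\ell]$ is a box. Induction on the number of sides longer than $3\ell$ finishes the proof. □

**4. Results relating to arbitrary boundary conditions.**

4.1. *The lower bound.*

THEOREM 4.1. *There is $\kappa=\kappa(c,d,R)>0$ such that the following holds for every interaction as in Section 2. If*

$$\tau(T)\le\kappa\exp\Big\{\frac{2\delta}{(d+2)T}\Big\}\tag{3}$$

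*at one temperature $T$, then $\tau(T')\le4^{d+1}\tau(T)$ for all $T'\le T$. In particular, either $\tau$ is bounded as $T\to0$ or (2) holds.*

PROOF. Put $t=\tau(T)$ and $\ell=\lceil2K\sqrt t\,\rceil\le3K\sqrt t$. Choose $\kappa$ so that (3) implies

$$16\,c\,(9K)^d\,t^{(d+2)/2}e^{-\delta/T}\le1 .$$

For a box $S$ with sides at most $3\ell$, the right side in Proposition 3.1 is then at most $\frac12t^{-1/2}$. Hence $\tau_S(T')\le4t$. Apply Proposition 3.2 at temperature $T'$, with $4t$ in place of $t$. □

4.2. *The descent model.* Let $d=1$ and $V=\{0,\dots,c-1\}$, and let the energy be the number of indices $i$ with $x_{i-1}>x_i$. Here $\delta=1$.

THEOREM 4.2. *For the descent model with $c\ge3$ we have $m=0$ for every interval and every boundary condition. As $T\to0$,*

$$\tau(T)\asymp\begin{cases}T^{-1}e^{2/(3T)},&c=3,\\ e^{(1-1/c)/T},&c\ge4.\end{cases}$$

PROOF. Let $S=\{1,\dots,N-1\}$, with boundary spins $x_0$ and $x_N$. Let $\eta_i\in\{0,\dots,c-1\}$ be the residue of $x_i-x_{i-1}$, and regard it as a number of particles at position $i\in\{1,\dots,N\}$. The total number of particles is $|\eta|=x_N-x_0+cH$. Thus

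$$\pi(\eta)\propto u^{|\eta|},\qquad u=e^{-1/(cT)},$$

on the set of $\eta$ with $|\eta|\equiv x_N-x_0\pmod c$. An update replaces $(\eta_i,\eta_{i+1})$ by a pair with the same sum modulo $c$. Put $\xi=\lceil1/u\rceil$. We must show that $\tau(T)\asymp M_{c-1}(\xi)$.

*Step 1: The upper bound for $N\le C\xi$.* Suppose $|\eta|\ge c$. Let $p$ be the first position with $\eta_1+\dots+\eta_p\ge c$, and let $k\in\{1,\dots,c-1\}$ be the number of particles to the left of $p$. The *cell* of $\eta$ consists of all configurations obtained by rearranging these $k$ particles in $\{1,\dots,p-1\}$. The energy is constant on a cell.

Gather the $k$ particles at $p-1$, and then replace the pair $(k,\eta_p)$ by $(0,k+\eta_p-c)$. Call the result $\Theta\eta$. It satisfies $\Theta\eta\le\eta$ coordinatewise and has $c$ fewer particles.

The configurations with $|\eta|<c$ form one further cell. On it let $\Theta\eta=\eta^*$, the configuration with all particles at $N$. Iterating $\Theta$ leads to $\eta^*$ along a path on which $H$ never increases, so $m=0$.

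The cells are disjoint and have at most $N^{c-1}$ elements. Apply Proposition 2.2 in each cell, and use the single downhill edge that completes $\Theta$. This gives

$$\sum_\eta\pi(\eta)(f(\eta)-f(\Theta\eta))^2\le CM_{c-1}(N)\,\mathcal E(f).\tag{4}$$

By the Cauchy–Schwarz inequality along the orbits of $\Theta$,

$$\operatorname{Var}f\le\sum_\eta\pi(\eta)(f(\eta)-f(\eta^*))^2\le\sum_{\zeta\ne\eta^*}(f(\zeta)-f(\Theta\zeta))^2\sum_{j\ge0}2^{j+1}\pi(\Theta^{-j}\zeta).$$

If $\Theta^j\eta=\zeta\ne\eta^*$, then $\eta$ arises from $\zeta$ by adding $jc$ particles. The inner sum is therefore at most $2(1-2u)^{-N}\pi(\zeta)\le C\pi(\zeta)$. With (4) we obtain $\tau_S(T)\le CM_{c-1}(\xi)$.

*Step 2: Longer intervals.* Under $\pi$ the spins form a random walk on $\mathbb Z_c$ conditioned on its endpoints, in which a step $j$ has probability proportional to $u^j$. For small $T$, all transition probabilities over $\xi$ steps are at least some $\kappa>0$.

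Consider two boundary conditions that differ at one end. Reveal the spins from that end, $\xi$ at a time. At each stage the two walks can be made to meet with probability at least $\kappa$, and afterwards they stay together. So the expected number of disagreements is at most $\xi/\kappa$.

Let $L=\lceil4\xi/\kappa\rceil$. For each interval $I\subset\mathbb Z$ of $L$ sites, resample $I\cap S$ at rate 1. A single disagreement is removed by $L$ intervals and can be spread by two. Its drift is at most $-L+2\xi/\kappa\le-L/2$. By Proposition 2.1 and Step 1,

$$\operatorname{Var}f\le\frac2L\sum_I\|f-\Pi_{I\cap S}f\|^2\le CM_{c-1}(\xi)\,\mathcal G(f).$$

*Step 3: The lower bound.* Take $N=\xi$ and $x_0=x_N$. Then $\pi(\eta)\asymp u^{|\eta|}$, and the events $|\eta|=0$ and $|\eta|=c$ both have probability at least $\kappa$. The function $F=|\eta|$ has $\operatorname{Var}F\ge\kappa$ and $\mathcal E(F)\le CNu^c$. This settles the case $c\ge4$.

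Let $c=3$. For a triple $t$ of particles, let $r(t)$ be the larger of 1 and its diameter. Define

$$F(\eta)=|\eta|-3\sum_t\chi(r(t)),\qquad\chi(r)=\frac{\log(N/r)}{\log N}.$$

We have $F(0)=0$. For small $T$ we have $F\ge2$ when there are exactly three particles and their diameter is at least $N/2$. Hence $\operatorname{Var}F\ge\kappa$.

Write $k=|\eta|$. There are at most $Ck$ moves from $\eta$ that preserve the energy. Each changes every $r(t)$ by at most 2. So the sum of $(\Delta F)^2$ over these moves is at most

$$Ck^4(\log N)^{-2}\sum_tr(t)^{-2}.$$

An uphill move adds three particles in $\{i,i+1\}$. Their triple has $\chi=1$, which cancels the change in $|\eta|$. Every other new triple contains a new particle and an old one. Therefore $|\Delta F|\le Ck\sum_y\chi(\max\{1,|y-i|-1\})$, where $y$ runs over the positions of the old particles. Since $\sum_{r\le N}\log^2(N/r)\le CN$, the sum of $(\Delta F)^2$ over uphill moves is at most $Ck^4N(\log N)^{-2}$. Each of these moves has weight $u^3\pi(\eta)$ in $\mathcal E$.

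Now use $k^4\le C2^k$ and $\sum_\eta(2u)^{|\eta|}\le C$. There are at most $CNr$ choices of three positions with $r(t)=r$. It follows that

$$\mathcal E(F)\le\frac{Cu^3N}{\log^2N}\Big(1+\sum_{r\le N}\frac1r\Big)\le\frac C{\xi^2\log\xi},$$

as required. □

NOTE 4.1. For $c=3$ the particles diffuse and annihilate in triples. A logarithmic correction for this reaction in one dimension is familiar in physics [Lee (1994)]. Here it comes from the resistance of the square grid in Proposition 2.2.

**5. Results relating to free boundary conditions.** In this section $S=\{1,\dots,n\}$ and

$$H(x)=\sum_{i=1}^nU(x_i)+\sum_{i=1}^{n-1}W(x_i,x_{i+1}).\tag{5}$$

We write $\tau_n(T)$ for the relaxation time, and put $\beta=1/T$ and $\varepsilon=e^{-\beta}$.

THEOREM 5.1. *Let $\Phi:[1,\infty)\to\mathbb R$ be nondecreasing and Lipschitz, with $\Phi(\beta)\ge10\log\beta$ for large $\beta$. Suppose that a Turing machine computes, from each integer $k\ge1$ and in space $O(k)$, an integer $\varphi(k)=\Phi(k)+O(1)$. Then there are a finite set $V$, integer-valued $U$ and $W$, and a constant $E$ such that (5) has $m=0$ for every $n$ and, for all small $T$,*

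$$\tau_n(T)\le Ce^{\Phi(1/T)}\quad\text{for all }n,\qquad\tau_n(T)\ge\kappa e^{\Phi(1/T)}\quad\text{for }n\ge e^{E/T}.$$

The model is a dilute gas of droplets. A droplet of length $L$ can decay in two ways: it is punctured at a rate of order $L\varepsilon^E$, or it finds an exit that costs no energy. We first reduce the theorem to the rate of the second process, and then design that rate.

5.1. *A gas of droplets.* A *droplet system* is a finite set $A$ of letters, each *initial*, *interior* or *final*, together with a set of ordered pairs of letters called *links*. Some interior letters are called *alarms*. We require the following.

(D1) No link ends at an initial letter, starts at a final letter, or joins an initial letter to a final one.

(D2) If $(a,b)$ and $(a,b')$ are links and $b$ is final, then $b'$ is final. If $(a,b)$ and $(a',b)$ are links and $a$ is initial, then $a'$ is initial.

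A *droplet* is a word of consecutively linked letters that starts with an initial letter and ends with a final one. Let $D_L$ be the graph of droplets of length $L$, two being adjacent if they differ at one site. Let $a(K)$ be the number of alarms in a droplet $K$. For nonempty $D_L$, let $\mu_L$ be the largest number such that, for all $f$,

$$\mu_L\sum_Kf(K)^2\le\sum_{\{K,K'\}\text{ adjacent}}(f(K)-f(K'))^2+\sum_Ka(K)f(K)^2 .\tag{6}$$

PROPOSITION 5.1. *For every droplet system and every integer $E\ge1$ there is an energy (5), with integer potentials, that has the following properties for small $T$.*

(i) *$\tau_n(T)\le C(1+1/\gamma)$, where $\gamma=\inf_L(\mu_L+L\varepsilon^E)$.*

(ii) *If $a$ has mean $\bar a$ on some connected component of $D_L$, then $1/\tau_n(T)\le C(\bar a+L\varepsilon^E)$ for $n\ge L$.*

(iii) *If every component of every $D_L$ contains a droplet with an alarm, then $m=0$ for every $n$.*

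PROOF. Put $V=A\cup\{0\}$ and $J=E+1$. Initial letters have a right *hand*, final letters have a left hand, and interior letters have both. A hand is *loose* unless the letter is linked to its neighbour on that side. The energy charges

- 1 for each letter of $A$;
- a further $J$ for each interior letter;
- $J$ for each loose hand, except the right hand of an alarm.

This has the form (5). A *cluster* is a maximal run of consecutively linked letters of $A$. The energy is additive over clusters, and $H(K)\ge|K|+J$ by (D1). All droplets of a given length have the same energy. To *erase* means to replace by 0, and $x\setminus K$ denotes $x$ with $K$ erased. We need three facts.

(H1) A cluster that is not a droplet can be erased letter by letter, starting from a loose hand, so that each step lowers $H$ by at least 1. Indeed, a letter with one loose and one linked hand is charged at least $1+J$, and erasing it adds at most $J$ to the charge of its neighbour.

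(H2) Erasing a letter of a droplet changes $H$ by $-1$ if its left neighbour is an alarm, and by $E$ otherwise. This is immediate from the definition.

(H3) Let a droplet occupy $\{1,\dots,L\}$. Change a site $i\le L$ whose left neighbour is not an alarm, so that the word is no longer a droplet. If $i=L<n$, assume that $x_{L+1}=0$. Then $H$ increases by at least $E$.

To check (H3) we may assume, by (H2), that the new letter is some $b\in A$. The terms of $H$ that involve site $i$ sum to $1-J$ plus one contribution from each side. A side facing another site of the droplet contributes $J$ if $b$ is linked there or has no hand there, and at least $2J$ otherwise. An outer side contributes 0 if $b$ has no hand there, and at least $J$ otherwise. The old letter attains the minimum on both sides. If $b$ does too, then the new word is a droplet, because $b$ has at least one hand and (D2) holds. This proves (H3).

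For (iii), move each droplet within its component until it shows an alarm, and then erase everything by (H2) and (H1).

For (ii), let $F$ be the indicator that $x_1\cdots x_L$ lies in the given component. Conditionally on $F=1$, this word is uniform in the component. Also $x_{L+1}\ne0$ has conditional probability at most $\sum_{r\ge1}|A|^r\varepsilon^{r+J}\le\varepsilon^J$. In the same way $\pi(F=1)\le1/2$. By (H3), $\mathcal E(F)\le C(\bar a+L\varepsilon^E)\,\pi(F=1)$, which gives (ii).

For (i), write

$$\sum_x\pi(x)\sum_{K\text{ cluster of }x}(f(x)-f(x\setminus K))^2=Q_1+Q_2,$$

where $Q_2$ collects the droplets and $Q_1$ the other clusters. This is the Dirichlet form of a birth and death chain of the kind used by Fernández, Ferrari and Garcia (2001). Each cluster dies at rate 1. A cluster $K$ is born at rate $\varepsilon^{H(K)}$ if it neither overlaps nor links to an existing one.

Give the edge from $x$ to $x\setminus K$ length $|K|$, and make the same moves in both copies whenever possible. The distance then has drift at most

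$$-|K|+(|K|+2)\sum_{r\ge1}r^2(|A|\varepsilon)^r\le-|K|/2 .$$

Proposition 2.1 gives $\operatorname{Var}f\le2(Q_1+Q_2)$.

To bound $Q_1$, erase $K$ as in (H1) along a path $x=x^{(0)},x^{(1)},\dots$, and use the Cauchy–Schwarz inequality with weights $2^{j+1}$. The edge leaving $x^{(j)}$ has weight $\pi(x^{(j)})\ge\varepsilon^{-j}\pi(x)$ in $\mathcal E$. Given this edge and $j$, there are at most $2|A|^j$ choices of $(x,K)$. Hence

$$Q_1\le4\sum_{j\ge0}(2|A|\varepsilon)^j\,\mathcal E(f)\le8\,\mathcal E(f).$$

For a site $i$ in a droplet $K$ of $x$, let $x^i$ be $x$ with site $i$ erased. We claim that

$$\sum_{x,K,i}\pi(x^i)(f(x^i)-f(x\setminus K))^2\le CQ_1.\tag{7}$$

The remaining left and right pieces $K^-$ and $K^+$ are empty or are clusters other than droplets. Split the difference at $y=x^i\setminus K^-$; empty pieces contribute nothing. The pair $(x^i,K^-)$ determines $i$, and determines $x$ up to $|A|$ choices. The pair $(y,K^+)$ also determines $i$, and the sum of $\pi(x^i)$ over all $x$ that produce it is at most $|A|\,\pi(y)\sum_{r\ge0}(|A|\varepsilon)^r$. This proves (7).

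Put $r_i(x)=\min\{1,\pi(x^i)/\pi(x)\}$. By (H2), $a(K)+|K|\varepsilon^E\le2\sum_ir_i(x)$. Fix an interval of length $L$ and a configuration $z$ that vanishes on it. Every $K\in D_L$ can be inserted there, and the resulting configurations $x$ have equal probability. Applying (6) to $K\mapsto f(x)-f(z)$ gives

$$\gamma\sum_K(f(x)-f(z))^2\le\sum_{\{K,K'\}\text{ adjacent}}(f(x)-f(x'))^2+4\sum_{K,i}r_i(x)\big[(f(x)-f(x^i))^2+(f(x^i)-f(z))^2\big].$$

Multiply by $\pi(x)$ and sum over the interval and $z$. By (7), $\gamma Q_2\le5\,\mathcal E(f)+CQ_1$. This proves (i). □

5.2. *Comparing two words.* We need a device that checks whether a word repeats its first $p$ letters. It must be able to run forever without an alarm on a correct word. It must also find an error in time polynomial in $p$, from every state, however long the word is. We use a rotating belt. Its synchronization by counters modulo 3 is the idea behind the asynchronous automata of Nakamura (1974).

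Fix a finite alphabet $\Gamma$, an extra symbol $\#$, integers $0<p<\ell$, and a word $y=y_0\cdots y_{\ell-1}$ over $\Gamma\cup\{\#\}$. A *belt state* assigns to each site $0,\dots,\ell$ a symbol $(\rho;\alpha,\alpha';\sigma,\sigma';\nu)$. Here $\rho\in\mathbb Z_3$, $\nu\in\{0,1,2,3\}$, and the other four entries lie in $\Gamma\cup\{\#\}$. We require $\nu=0$ at site 0, and $(\alpha,\alpha')=(\sigma,\sigma')$ at sites 0 and $\ell$. The symbol above must be followed by one of

$$(\rho;\ \alpha,\alpha';\ \sigma',*;\ \nu+1_{\{\sigma'=\#\}}),\qquad(\rho-1;\ *,\alpha;\ \sigma,\sigma';\ \nu+1_{\{\alpha=\#\}}),\tag{8}$$

where $*$ is arbitrary. A site $i<\ell$ raises an alarm if $\alpha'=\#$ and $\sigma'\ne y_i$. Site $p$ also raises an alarm if $\nu\ne1$ or $\alpha'\ne\sigma'$. Two belt states are adjacent if they differ at one site. A component is *silent* if none of its states has an alarm.

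PROPOSITION 5.2. *Let $v=y_0\cdots y_{p-1}$.*

(i) *If there is a silent component, then $y=vv$ or $y=vvv$. The converse holds when $v\in\#\Gamma^*$.*

(ii) *On a component that is not silent, every function $f$ satisfies*

$$\sum f^2\le Cp^{10}\Big(\sum_{\rm edges}(\Delta f)^2+\sum_{\text{states with an alarm}}f^2\Big),$$

*where $C$ is an absolute constant.*

PROOF. We first describe the components. Let $(\omega_t)_{t\in\mathbb Z}$ be an $\ell$-periodic sequence with at most three symbols $\#$ among any $\ell$ consecutive terms. Let $h_0,\dots,h_\ell$ be integers with $e_i:=h_{i-1}-h_i\in\{0,1\}$. Place at site $i$ the symbol

$$(h_i\bmod3;\ \omega_{h_i-1},\omega_{h_i};\ \omega_{h_i+i-1},\omega_{h_i+i};\ \nu_i),$$

where $\nu_i$ counts the $t\in[h_i,h_i+i)$ with $\omega_t=\#$. This is a belt state.

Every belt state arises in this way. Indeed, each step in (8) extends a word by one letter, on the right or on the left. At site $\ell$ this word has $\ell+2$ letters, and its first two equal its last two. So it extends $\ell$-periodically.

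Now change the symbol at one site $i$, keeping the state valid. The new residue determines a value of $h_i$ compatible with the neighbouring heights, since $h_{i-1}-h_{i+1}\le2$. Given that value, (8) and the end conditions determine all other entries at $i$ from the neighbours. Hence the moves are exactly the changes of one $h_i$, with $\omega$ fixed.

Let $b\le3\ell$ be the least positive multiple of 3 that is a period of $\omega$. Two height sequences give the same state exactly when they differ by a constant multiple of $b$. A component is therefore the set of pairs $(h_\ell,e)\in\mathbb Z_b\times\{0,1\}^\ell$. The moves are the following involutions:

- $t_0$ flips $e_1$;
- $t_i$ exchanges $e_i$ and $e_{i+1}$, for $0<i<\ell$;
- $t_\ell$ flips $e_\ell$ while keeping $h_{\ell-1}$ fixed.

Site $p$ never raises an alarm of the second kind if and only if $\omega$ is $p$-periodic with one $\#$ per period. In that case $\ell\in\{2p,3p\}$. There is never an alarm of the first kind if and only if $\omega$, read from any $\#$, spells $y$. This proves (i).

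For (ii), use the uniform measure on the component, and put $\mathcal D=\sum_i\mathbb E(f-f\circ t_i)^2$. For an event $Z$ of probability at least $\theta$, we have $\theta(\mathbb Ef)^2\le2\mathbb E(f^21_Z)+2\operatorname{Var}f$. Hence

$$\mathbb Ef^2\le3\theta^{-1}\big(\operatorname{Var}f+\mathbb E(f^21_Z)\big).\tag{9}$$

The map $t_{k-1}\cdots t_1t_0t_1\cdots t_{k-1}$ flips $e_k$ and fixes $h_k,\dots,h_\ell$. The Poincaré inequality on the discrete cube thus gives, for $N\le\ell$,

$$\mathbb E\operatorname{Var}(f\mid h_N,\dots,h_\ell)\le N^2\mathcal D.\tag{10}$$

Suppose first that $\ell\ge N:=20p^2$. Among four consecutive intervals of length $p$, one contains no $\#$. So the values of $h_p$ that raise an alarm at site $p$ meet every run of $4p$ consecutive integers. Given $h_N,\dots,h_\ell$, the variable $h_p-h_N$ is binomial with parameters $N-p$ and $1/2$. Each integer within $2p$ of its mean has probability at least $\kappa/p$. Applying (9) conditionally, and then (10), proves (ii) with $p^5$ in place of $p^{10}$.

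Suppose now that $\ell<20p^2$, and let $F=\mathbb E(f\mid h_\ell)$. By (10), $\mathbb E(f-F)^2\le\ell^2\mathcal D$. Consequently $\mathbb E(F-F\circ t_\ell)^2\le C\ell^2\mathcal D$. Given $h_\ell$, the move $t_\ell$ changes it by $+1$ or $-1$ with equal probabilities. The Poincaré inequality on the cycle $\mathbb Z_b$ yields $\operatorname{Var}F\le C\ell^4\mathcal D$, and so $\operatorname{Var}f\le C\ell^4\mathcal D$. An alarm at site $i$ depends only on $h_i\bmod b$, which is uniform. We may therefore use (9) with $\theta=1/(3\ell)$, and $\ell^5\le Cp^{10}$. □

5.3. *Droplets with prescribed lifetimes.* A *program* consists of an infinite sequence of words $q_1,q_2,\dots\in\#\Gamma^*$ and a set $\mathcal R$ of pairs of words of equal length. The set $\mathcal R$ must be recognized by a finite automaton that reads the two words together. For each $j$, exactly one pair $(v,w)\in\mathcal R$ must have $v\in\{q_j,q_jq_j\}$, and this pair must have $w=q_{j+1}$. Put $L_j=2+|q_1|+\dots+|q_j|$.

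PROPOSITION 5.3. *For every program there is a droplet system with the following properties.*

(i) *If $D_L$ is nonempty, then $\mu_L\ge\kappa|q_j|^{-10}$ for some $j$ with $L_j\le L$. In particular, every component contains an alarm.*

(ii) *For each $j$, some component of $D_{L_j}$ has $\bar a\le|q_j|^{-10}$.*

PROOF. A *text* is a word $\vdash B_1\cdots B_k\dashv$ with $k\ge1$. Each block $B_j$ is nonempty, has its first site marked, and carries two words $v_j,w_j$ on parallel tracks. We require $v_1=w_1=q_1$, and $(v_j,w_j)\in\mathcal R$ for $j\ge2$. Texts form a regular language. We add thirteen further tracks.

For each $j<k$, a belt state occupies $B_jB_{j+1}$ and the following site. It has $p=|B_j|$ and $y=w_jv_{j+1}$, and it is written on track $j\bmod3$. Belts on the same track do not overlap.

On the last block, each of the other ten tracks holds a word $1\cdots10\cdots0$, where either run may be empty. The first site of this block raises an alarm when all ten of its entries are 0. These ten tracks form the cube $\{0,\dots,|B_k|\}^{10}$ with an alarm at the origin.

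To obtain a droplet system, label each site of the text with its role on every track, including the letters $y_i$. The language remains regular. Label each site also with the state of a deterministic automaton for this language. All conditions now involve single sites or adjacent pairs.

A letter consists of the thirteen entries at a site and the labelled text symbols at that site and its two neighbours, with a blank beyond the ends. Links express agreement of the overlapping symbols and the rules of the text and tracks. Initial and final letters are those at $\vdash$ and $\dashv$. A letter is an alarm if one of its tracks raises one. Conditions (D1) and (D2) hold, and alarms are interior.

Adjacent droplets have the same text, since the neighbours of a site hold copies of its text symbols. A component of $D_L$ is therefore the product of the cube and one component of each belt. Its edges include those of the Cartesian product. So an inequality of the form (6) for one factor implies the same inequality for the whole component.

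Suppose that belt $j$ is the first whose component is not silent. By Proposition 5.2(i) and induction, $w_i=q_i$ for $i\le j$. Hence $L_j\le L$, and Proposition 5.2(ii) applies with $p=|q_j|$. If all belts are silent, then $w_i=q_i$ for all $i\le k$, and Proposition 2.2 applied to the cube gives the bound $\kappa|q_k|^{-10}$. This proves (i).

For (ii), take the text with $j$ blocks that follows the program, and choose all belts silent. Then $\bar a=(|q_j|+1)^{-10}$. □

PROOF OF THEOREM 5.1. Let $B$ be a Lipschitz constant for $\Phi$. For each $r$ compute an integer within 1 of $10r\log2$, and let $k_r$ be the least $k$ for which $\varphi(k)$ is at least this integer. The sequence $k_r$ is nondecreasing and unbounded. For large $r$,

$$e^{\Phi(k_r)}\asymp2^{10r},\qquad\kappa r\le k_r\le C2^r.\tag{11}$$

The last inequality uses $\Phi(k)\ge10\log k$. Given an integer $E$, let $N_r$ be a power of two within a factor 4 of $e^{Ek_r}2^{-11r}$, found by approximating its exponent.

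Consider a Turing machine that starts on a blank tape of $2^r-1$ cells with recognizable ends, finds $r$ and $k_r$, and writes $N_r$ in binary. By (11) it needs $O(2^r)$ bits, so it fits on this tape when the alphabet is large enough. A halting computation in space $O(k)$ takes time $e^{O(k)}$. The running time is therefore at most $C_Ee^{C_0k_r}$, where $C_0$ does not depend on $E$. By (11) we can fix $E\ge2B$ and $r_0$ so that $N_r$ exceeds this time for all $r\ge r_0$.

We now define a program. Each word consists of $\#$ followed by a configuration of the machine and, on a second track, a binary counter aligned with the machine's output. The *starting word* of a given length has the initial configuration and counter 1. Let $q_1$ be the starting word of length $2^{r_0}$. Call a word *finished* if its machine has halted and its output equals its counter. The set $\mathcal R$ contains two kinds of pairs $(v,w)$.

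1. The word $v$ has one $\#$ and is not finished. Then $w$ results from one step of the machine, or none if it has halted, and an increment of the counter.
2. The word $v$ has two symbols $\#$, and its part before the second is finished. Then $w$ is the starting word of length $|v|$.

A finite automaton can check both conditions. The program has exactly $N_r$ words of length $2^r$, for each $r\ge r_0$.

Put $\Lambda_r=e^{Ek_r-\Phi(k_r)}\asymp2^rN_r$. Since $E\ge2B$, for $r'<r$ we have

$$\Lambda_r/\Lambda_{r'}\ge e^{\Phi(k_r)-\Phi(k_{r'})}\ge\kappa\,2^{10(r-r')}.$$

Thus $L_j\asymp\Lambda_r$ when $q_j$ is the first word of length $2^{r+1}$. For this $j$,

$$|q_j|^{-10}+L_j\varepsilon^E\asymp e^{-\Phi(k_r)}\big(1+e^{E(k_r-\beta)}\big).\tag{12}$$

The left side is larger for later words of the same length. For the words of length $2^{r_0}$ it is bounded below by a constant.

Take the energy given by Propositions 5.3 and 5.1. It has $m=0$. The right side of (12) is at least $e^{-\Phi(\beta)}$: use monotonicity if $k_r\le\beta$, and the Lipschitz bound if $k_r>\beta$. Proposition 5.1(i) gives $\tau_n(T)\le Ce^{\Phi(\beta)}$.

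For the converse, let $r$ be the largest index with $k_r\le\beta$. Then $\Phi(\beta)\le\Phi(k_{r+1})\le\Phi(k_r)+C$, so (12) is at most $Ce^{-\Phi(\beta)}$. Moreover $L_j\le C\Lambda_r\le e^{E\beta}$ for large $\beta$. Proposition 5.1(ii) completes the proof. □

**6. Discussion.** When $m=0$, the bound (1) does not depend on the temperature. Theorem 4.2 shows that it cannot also be made independent of the volume, even with three spin values on a line. Replacing $m$ by a multiple of $m$ does not help.

Theorem 4.1 restricts what can be true instead. A bound $\tau(T)\le Ce^{a/T}$ for small $T$, with $a<2\delta/(d+2)$, automatically improves to a bound with $a=0$. In one dimension this improvement fails for every $a>2\delta/3$.

The exponent $2/3$ does not follow from comparing the relaxation time with the square of a correlation length. In the descent model that length is at most of order $e^{1/(cT)}$, whose exponent tends to zero as $c$ grows. The exponent comes from balancing two times on an interval of length $\ell$: the diffusive time $\ell^2$ and the time $e^{\delta/T}/\ell$ until some update goes uphill. For $c=3$ the two agree at $\ell=\xi$.

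Theorem 5.1 shows that the supremum over boundary conditions is essential in Theorem 4.1. Proposition 3.2 needs every slab to relax under the boundary condition that its surroundings impose. In Section 5, a boundary spin can hold the hand of a fragment of a droplet, and (H1) then fails.

Three questions remain open here. We do not know whether $2/(d+2)$ is optimal for $d\ge2$. For $d=1$ we do not know whether the factor $T^{-1}$ of Theorem 4.2 can be inserted in (2). Finally, we have not determined which exponents in $(2\delta/3,\delta)$ occur in one dimension besides the values $(1-1/c)\delta$.
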